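# The Extragradient Algorithm for Polyhedral Split Feasibility: Face Identification up to Half the Classical Step Size and Undecidability beyond It

Claude

*Autonomous unpublished manuscript*

We study when extragradient iterates for a consistent, finite-dimensional, polyhedral split feasibility problem eventually stay on fixed faces of the two sets. Korpelevich's algorithm converges for every step $0<\omega<1/\|A\|^2$. We prove that for $\omega\le 1/(2\|A\|^2)$ it identifies its faces on every such problem, without any nondegeneracy assumption. If the data and the step are rational, its limit can then be computed exactly. For every larger step in the classical range, there is a fixed rational problem on which the algorithm simulates a universal machine. It is then undecidable, given the starting point, whether the faces settle and whether the limit is zero. For the relaxed algorithm with steps $\delta,\lambda\le1/\|A\|^2$, relaxation $\mu\in[0,1]$, and no viscosity, the threshold becomes $2\delta\lambda\|A\|^2=\lambda+\mu\delta$. We prove that it is exact when $\delta\|A\|^2\le3/4$ or $\mu\le\frac34\lambda\|A\|^2$.

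## 1. Introduction

The split feasibility problem goes back to Censor and Elfving [1] and is a standard model in image reconstruction and radiation therapy planning [2]. Given closed convex sets $C,Q$ and a bounded linear operator $A$, it asks for a point of
$$\Xi=\{x\in C: Ax\in Q\}.\tag{1}$$
We assume that $\Xi\neq\emptyset$. Then $\Xi$ consists of the minimizers over $C$ of the function $\varphi$ given, together with its gradient, by
$$\varphi(x)=\tfrac12\|Ax-P_QAx\|^2,\qquad g=\nabla\varphi=A^*(I-P_Q)A.\tag{2}$$
Here $P$ denotes the metric projection. Byrne [3] proposed the CQ algorithm
$$x^{k+1}=P_C\big(x^k-\omega g(x^k)\big),\tag{3}$$
and Xu [4] studied it and its regularizations in Hilbert spaces. The extragradient algorithm of Korpelevich [5] reads
$$y^k=P_C\big(x^k-\omega g(x^k)\big),\qquad x^{k+1}=P_C\big(x^k-\omega g(y^k)\big).\tag{4}$$
In finite dimensions it converges for $0<\omega<1/\|A\|^2$. Ceng, Ansari, and Yao [6] proved weak convergence for a regularized and averaged form of (4). Yu, Kang, and Kwun [7] then added a relaxation and a viscosity term with a contraction $F$:
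$$\begin{aligned}y^k&=P_C\big[x^k-\delta_kg(x^k)+\alpha_k(Fx^k-x^k)\big],\\ x^{k+1}&=P_C\big[x^k-\lambda_kg(y^k)+\mu_k(y^k-x^k)\big].\end{aligned}\tag{5}$$
They obtained strong convergence when, among other conditions, $\lambda_k\|A\|^2\le2\mu_k$, $\alpha_k\to0$, and $\sum\alpha_k=\infty$.

These theorems do not describe how the iterates approach their limit. Without viscosity, they also do not say which solution is selected. For polyhedra one expects more than the linear rate given by error bounds [8]: the active constraints should eventually stop changing, so that the iteration becomes linear.

The classical identification theorems assume strict complementarity [9, 10]. This assumption is unavailable here. Since $g$ vanishes on $\Xi$, every constraint of $C$ that is active at the limit has multiplier zero. Recent work treats primal-dual methods without strict complementarity [11], and the primal-dual hybrid gradient method is now known to identify the whole primal-dual partition of a linear program [12]. We know of no result that decides whether degenerate constraints settle under (4) or (5).

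In this paper we show that, for steps at most $1/\|A\|^2$, the relevant condition is
$$2\delta\lambda\|A\|^2\le\lambda+\mu\delta.\tag{6}$$
For (4) it reads $\omega\le1/(2\|A\|^2)$.

- Under (6), without viscosity, and with a side condition that is automatic for (4), every run identifies its faces and has an exact finite expansion (Theorem 6).
- If (6) fails by a fixed margin, a single rational problem makes the algorithm simulate any given counter machine (Theorem 7). The simulation works for all parameter sequences with that margin, and it survives a small viscosity term with $F=0$. In particular, it occurs under the hypotheses of the convergence theorem of [7].

The second phenomenon needs no long steps. It comes from coordinates that the predictor makes positive and the corrector erases.

We use several known ideas. The combination of descent with an error bound follows Luo and Tseng [13]. Monotone Rayleigh quotients and asymptotic profiles of homogeneous gradient flows are studied by Bungert and Burger [14]. Piecewise linear recurrences were shown to simulate machines by Siegelmann and Sontag [15]. Copying between registers in alternating phases is due to Branicky [16], and error-tolerant versions appear in [17]. Chatziafratis, Roughgarden, and Wang [18] encoded space-bounded computations in online gradient descent, where the loss changes from step to step.

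## 2. Preliminaries

From now on, $C$ and $Q$ are polyhedra in Euclidean spaces and $\|A\|\le1$. The general case follows by dividing $A$ and $Q$ by $\|A\|$ and multiplying the steps by $\|A\|^2$. We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$, componentwise for vectors. The tangent and normal cones of a polyhedron $X$ at $z$ are $T_X(z)$ and $N_X(z)$.

Each point of $X$ lies in the relative interior of exactly one face, which we call *its face*. The normal cone is constant on the relative interior of a face $G$, and we denote it by $N_G$. The face of $P_Xz$ is $G$ exactly when $z\in\operatorname{ri}G+N_G$. This set is defined by finitely many strict and nonstrict affine inequalities. On the polyhedron $G+N_G$ we have $P_X=P_{\operatorname{aff}G}$.

A run $(x^k,y^k)$ *identifies its faces* if there are faces $G$ of $C$ and $G'$ of $Q$ such that, for all large $k$, $G$ is the face of both $x^k$ and $y^k$, and $G'$ is the face of both $P_QAx^k$ and $P_QAy^k$. These need not be the faces of the limits.

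A *two-counter machine* has states $1,\dots,S$ and two nonnegative integer counters. In each state it tests whether a specified counter is zero. Depending on the outcome, it passes to a specified state and changes each counter by at most one. On input $n$ it starts in state $1$ with counters $(n,0)$. It *halts* if it reaches state $S$, in which the configuration no longer changes.

**Lemma 1** (see [4]). *The function $\varphi$ is convex and $g$ is firmly nonexpansive. Consequently, $\psi=\frac12\|\cdot\|^2-\varphi$ is convex and $\nabla\psi=I-g$ is firmly nonexpansive.*

**Lemma 2** (see [19]). *There is $M>0$ such that $\operatorname{dist}(x,\Xi)^2\le M\varphi(x)$ for all $x\in C$.*

**Lemma 3** (see [20, Lemma 2E.4]). *Let $X$ be a polyhedron, $\bar z\in X$, $\nu\in N_X(\bar z)$, and $K=T_X(\bar z)\cap\nu^\perp$. For all sufficiently small $z',\nu'$, one has $\nu+\nu'\in N_X(\bar z+z')$ if and only if $\nu'\in N_K(z')$.*

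Take $z'=P_Kz$ and $\nu'=(z-z')/c$ in Lemma 3. It follows that, for each $c_0>0$, there is a neighborhood of $z=0$ on which
$$P_X(\bar z+c\nu+z)=\bar z+P_Kz\qquad\text{for all }c\ge c_0.\tag{7}$$

**Lemma 4** (see [21]). *There is a two-counter machine for which the set of inputs on which it halts is undecidable.*

## 3. Main Results

We consider (5) with $F=0$. The choice $\alpha_k=\mu_k=0$ and $\delta_k=\lambda_k=\omega$ gives (4).

**Algorithm 5.** Given $x^0\in C$, compute
$$\begin{aligned}y^k&=P_C\big[(1-\alpha_k)x^k-\delta_kg(x^k)\big],\\ x^{k+1}&=P_C\big[x^k-\lambda_kg(y^k)+\mu_k(y^k-x^k)\big],\end{aligned}\tag{8}$$
where $\delta_k,\lambda_k\in(0,1]$, $\mu_k\in[0,1]$, and $\alpha_k\in[0,1)$. The parameters may depend on the iterates.

With the $k$th step we associate the polynomial
$$p_k(r)=1-\mu_k+(\mu_k-\lambda_kr)(1-\delta_kr)=1-(\lambda_k+\mu_k\delta_k)r+\lambda_k\delta_kr^2.\tag{9}$$

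**Theorem 6.** *Let $\alpha_k=0$ and $\delta_k,\lambda_k\ge\sigma>0$. Put $m_k=\mu_k/\lambda_k$, and suppose that, for all $k$,*
$$2\delta_k\lambda_k\le\lambda_k+\mu_k\delta_k,\qquad \min\{m_k,1\}\le\frac3{\delta_k}-3.\tag{10}$$
*Then every run of Algorithm 5 converges linearly to a point $x^*\in\Xi$ and identifies its faces. Moreover, there are an index $k_0$, numbers $0<r_1<\dots<r_N\le1$, and vectors $v_1,\dots,v_N$, possibly with $N=0$, such that for $k\ge k_0$,*
$$x^k=x^*+\sum_{i=1}^N\pi_k(r_i)v_i,\qquad y^k=x^*+\sum_{i=1}^N(1-\delta_kr_i)\pi_k(r_i)v_i,\tag{11}$$
*where $\pi_k(r)=\prod_{l=k_0}^{k-1}p_l(r)$.*

*Proof.* The first condition in (10) says that $m_k\ge2-1/\delta_k$. Together with the second it gives $\delta_k\le4/5$. Also $p_k(0)=1$ and $p_k(1)\ge(1-\mu_k)\delta_k\ge0$. For $0\le r<r'\le1$,
$$p_k(r)-p_k(r')\ge\sigma^2(r'-r)(2-r-r')>0.$$
Hence $\pi_k(r')/\pi_k(r)\to0$. A representation (11) persists, after rescaling the $v_i$, when $k_0$ is increased.

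*Step 1. A descent inequality.* Fix $r\in[0,1)$ and put $\varphi_r=\varphi-\frac r2\|\cdot\|^2$. If $r>0$, assume that $C$ and $Q$ are cones, so that $P_C$ and $g$ are positively homogeneous. Consider one step $x\mapsto y\mapsto x^+$ from $x\in C$, and omit the index $k$. Set
$$\epsilon=1-r,\quad s=1-\delta r,\quad\rho=p(r),\quad D=\frac s\delta,\quad\kappa=\frac\rho{\lambda s},\quad j=m-1,\quad\Lambda=D+j.$$
By (10),
$$\Lambda\ge\epsilon,\qquad 3D-2\epsilon>1-j_-.\tag{12}$$
Since $1/s=1+r/D$ and $\lambda,\mu\le1$, we also have
$$\kappa=\frac1\lambda-r+\frac{1-\mu}\lambda\cdot\frac rD\ \ge\ \epsilon+j_++j_-\frac rD.\tag{13}$$

Define
$$d=\frac ys-x,\qquad e=\frac{x^+}\rho-x,\qquad a=\nabla\varphi_r(x),\qquad f=\nabla\psi(x+d)-\nabla\psi(x).$$
Then $\nabla\varphi_r(x+d)=a+\epsilon d-f$. Dividing the two lines of (8) by $s$ and $\rho$, respectively, gives
$$x+d=P_C\Big(x-\frac aD\Big),\qquad x+e=P_C\Big(x-\frac{a-jd-f}\kappa\Big).\tag{14}$$
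We claim that there is $c>0$, depending only on $r$ and $\sigma$, such that
$$\varphi_r(x)-\varphi_r(x+e)\ge c\big(\|d\|^2+\|e\|^2\big).\tag{15}$$

Let $\tau\in(0,1]$. Test the first projection in (14) with $x$ and the second with $x+\tau d\in C$. This yields $\langle a,d\rangle\le-D\|d\|^2$ and $\langle a,e-\tau d\rangle\le\langle jd+f-\kappa e,e-\tau d\rangle$. Therefore
$$-\langle a,e\rangle\ge\kappa\|e\|^2+\tau\Lambda\|d\|^2-(j+\kappa\tau)\langle d,e\rangle-\langle f,e-\tau d\rangle.\tag{16}$$
On the other hand,
$$\varphi_r(x)-\varphi_r(x+e)=-\langle a,e\rangle-\frac\epsilon2\|e\|^2+\mathcal B,\tag{17}$$
where $\mathcal B=\psi(x+e)-\psi(x)-\langle\nabla\psi(x),e\rangle\ge0$. The gradient inequalities for $\psi$ at $x+d$ and at $x$ also give $\mathcal B\ge\langle f,e-d\rangle$. Put $T=D+j_+$.

Suppose first that $\kappa\ge T$. By Lemma 1,
$$\langle f,e-\tau d\rangle\le\langle f,e\rangle-\tau\|f\|^2\le\frac{\|e\|^2}{4\tau}.$$
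Thus (17) is at least
$$\Big(\kappa-\frac\epsilon2-\frac1{4\tau}\Big)\|e\|^2+\tau\Lambda\|d\|^2-(j+\kappa\tau)\langle d,e\rangle.\tag{18}$$
For $\tau=T/\kappa$, this form is positive definite if $(4T-2\epsilon\tau-1)\Lambda>(j+T)^2$. Now
$$(j+T)^2\le\Lambda(4T-3D-j_-).$$
Indeed, equality holds for $j\le0$. For $j>0$ the left side is $(2\Lambda-D)^2$, and the inequality follows from $D\le\Lambda=T$. By (12), the form (18) is therefore positive definite.

Suppose next that $\kappa<T$. Take $\tau=1$ and use $\mathcal B\ge\langle f,e-d\rangle$. Then (17) is at least
$$\Big(\kappa-\frac\epsilon2\Big)\|e\|^2+\Lambda\|d\|^2-(j+\kappa)\langle d,e\rangle.\tag{19}$$
This form is positive definite if $(j+\kappa)^2<2(2\kappa-\epsilon)\Lambda$. We verify this with (13) in three cases.

- If $j\ge0$, then $0<j+\kappa\le2\kappa-\epsilon<2\Lambda$.
- If $j<0\le j+\kappa$, then $j+\kappa<\Lambda$ and $j+\kappa<\kappa\le2\kappa-\epsilon$.
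- If $\kappa<j_-\le1$, then (13) forces $D>1$ and $\kappa\ge j_-/D$. Hence $0<j_--\kappa\le\kappa(D-1)\le\kappa\Lambda$. Since $j_--\kappa<1$, we get $(j+\kappa)^2<\kappa\Lambda\le(2\kappa-\epsilon)\Lambda$.

The lower bounds (18), for any fixed $\tau$, and (19) are valid for all admissible parameters. Positive definiteness is an open condition, and the admissible parameters form a compact set. This proves (15).

Finally, (14) shows that $\nu=jd+f-\kappa e-a$ belongs to $N_C(x+e)$. Since $\|f\|\le\|d\|$, there is $M_1$, depending only on $r$ and $\sigma$, with
$$\|\nabla\varphi_r(x+e)+\nu\|\le M_1(\|d\|+\|e\|).\tag{20}$$

*Step 2. Convergence and reduction to cones.* In the setting of Step 1, put $z^k=x^k/\pi_k(r)$ with $k_0=0$. Let $d^k,e^k$ be the vectors of Step 1 at $z^k$, so that $z^{k+1}=z^k+e^k$. Suppose that $\varphi_r(z^k)\ge0$ for all $k$ and that
$$\varphi_r(z)\le M_2\|\nabla\varphi_r(z)+\nu\|^2\qquad\text{for }z\in C,\ \nu\in N_C(z).\tag{21}$$
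By (15) and (20), $\varphi_r(z^{k+1})$ is at most a constant multiple of $\varphi_r(z^k)-\varphi_r(z^{k+1})$. Hence $\varphi_r(z^k)$ decreases by a fixed factor less than one at each step. Another use of (15) gives
$$\sum_{l\ge k}\big(\|d^l\|+\|e^l\|\big)\le M_3\,\varphi_r(z^k)^{1/2}.\tag{22}$$
Thus $z^k$ converges linearly to some $v\in C$, and (20) gives $-\nabla\varphi_r(v)\in N_C(v)$.

For $r=0$, convexity gives $\varphi(z)\le\|g(z)+\nu\|\operatorname{dist}(z,\Xi)$, so (21) follows from Lemma 2. Consequently $x^k$ and $y^k$ converge linearly to a point $x^*\in\Xi$.

By (7) with $\nu=0$, a tail of $(x^k-x^*,y^k-x^*)$ is a run for the cones $T_C(x^*)$ and $T_Q(Ax^*)$. It therefore suffices to prove (11) for cones, with $x^*$ replaced by $0$ and with $r_1=0$ permitted. A term with $r_1=0$ vanishes if the run tends to zero.

*Step 3. The leading term.* Let $C,Q$ be cones. We use induction on $\dim C$. The case $x^0=0$, which includes $\dim C=0$, is trivial. For $x\ne0$ put
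$$R(x)=2\varphi(x)/\|x\|^2\in[0,1].$$
If $R(x^0)=1$, then $x^0$ minimizes $\psi\ge0$, so $g(x^0)=x^0$. In this case (11) holds with the single term $r_1=1$, $v_1=x^0$.

Assume that $R(x^0)<1$. Whenever $R(x^k)<r<1$, inequality (15) gives $\varphi_r(x^{k+1})<0$. Thus $x^{k+1}\ne0$ and $R(x^{k+1})<r$. It follows that $R(x^k)$ is nonincreasing. From now on let $r<1$ be its limit. Then $\varphi_r(z^k)\ge0$ for all $k$.

To verify (21), let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the faces of $z$ and $P_QAz$. The symmetric matrix $H=\Pi\big(A^*(I-\Pi')A-rI\big)\Pi$ satisfies
$$Hz=\Pi(\nabla\varphi_r(z)+\nu),\qquad 2\varphi_r(z)=\langle Hz,z\rangle\le\|H^\dagger\|\,\|Hz\|^2,$$
where $H^\dagger$ is the pseudoinverse. Only finitely many matrices $H$ occur, so (21) holds.

By Step 2, $z^k\to v$ and $\nu:=rv-g(v)\in N_C(v)$. If $v=0$, then (22) gives
$$\|z^k\|^2\le M_3^2\varphi_r(z^k)=\tfrac12M_3^2\big(R(x^k)-r\big)\|z^k\|^2,$$
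which is impossible for large $k$. Hence $v\neq0$.

*Step 4. Removal of the leading term.* Put $q=P_QAv$, $q^\circ=Av-q$, and
$$K=T_C(v)\cap\nu^\perp,\qquad \hat Q=T_Q(q)\cap(q^\circ)^\perp,\qquad \hat g=A^*(I-P_{\hat Q})A.$$
By (7), $g(v+z)=rv-\nu+\hat g(z)$ for small $z$. Consider a step from $x=v+\hat x$ with $\hat x$ small. Applying (7) twice and using homogeneity, we obtain
$$\begin{aligned}y&=P_C\big[sv+\delta\nu+\hat x-\delta\hat g(\hat x)\big]=sv+\hat y,\qquad \hat y:=P_K\big[\hat x-\delta\hat g(\hat x)\big],\\ x^+&=P_C\big[\rho v+\lambda s\nu+\hat x-\lambda\hat g(\hat y)+\mu(\hat y-\hat x)\big]\\&=\rho v+P_K\big[\hat x-\lambda\hat g(\hat y)+\mu(\hat y-\hat x)\big].\end{aligned}\tag{23}$$
The required smallness of $\hat x$ is uniform in the parameters, because $s,\rho,\delta,\lambda$ are bounded above and away from zero. Since $z^k\to v$, a tail of
$$\hat x^k=x^k-\pi_k(r)v,\qquad\hat y^k=y^k-(1-\delta_kr)\pi_k(r)v$$
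lies in $K$ and is a run for $(K,\hat Q)$.

Next we show that this tail is orthogonal to $v$. The cones $K$ and $\hat Q$ contain the lines $\mathbb Rv$ and $\mathbb Rq$, respectively, and $\hat Q\perp q^\circ$. Hence, for every $z$,
$$\langle P_Kz,v\rangle=\langle z,v\rangle,\qquad\langle\hat g(z),v\rangle=\langle Az,q^\circ\rangle=\langle z,g(v)\rangle.$$
For $z\in K$ the last expression equals $r\langle z,v\rangle$. Therefore
$$\langle\hat y^k,v\rangle=(1-\delta_kr)\langle\hat x^k,v\rangle,\qquad\langle\hat x^{k+1},v\rangle=p_k(r)\langle\hat x^k,v\rangle.$$
Since $\hat x^k/\pi_k(r)\to0$, these inner products vanish.

The tail is thus a run for $(K\cap v^\perp,\hat Q)$. Since $K\subset\operatorname{span}C$ and $0\ne v\in C$, we have $\dim(K\cap v^\perp)<\dim C$. The induction hypothesis gives (11), after merging any terms with equal $r_i$.

*Step 5. The faces.* Return to the original problem. After increasing $k_0$ and discarding zero terms, we may assume that $\pi_k(r_i)>0$ for all $i$ and $k$. Evaluate any affine function on the two expansions in (11). Since $\pi_k(r')/\pi_k(r)\to0$ for $r<r'$, and $1/5\le1-\delta_kr_i\le1$, the first nonzero term determines the sign of both values for large $k$. If there is no such term, both values vanish.

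Apply this to the finitely many affine functions that determine the faces of $x$ and of $P_QAx$. It follows that the run identifies its faces. $\square$

We now turn to the other side of the threshold.

**Theorem 7.** *Let $\eta\in(0,1)$ be rational and let $\mathcal M$ be a two-counter machine. There are a rational matrix $A$ with $\|A\|=1$, a product $C$ of copies of $\mathbb R$ and $\mathbb R_+$, a product $Q$ of copies of $\{0\}$ and $\mathbb R_-$, and a computable sequence of rational points $x^0(n)\in C$ with the following properties. The set $\Xi$ is a ray. For every $n$ and all parameters of Algorithm 5 satisfying*
$$2\delta_k\lambda_k\ge\lambda_k+\mu_k\delta_k+\eta,\qquad0\le\alpha_k\le\eta/8,\tag{24}$$
*the run from $x^0(n)$ behaves as follows.*

(i) *The sequence $x^k$ converges, and $\operatorname{dist}(x^k,\Xi)\to0$ linearly. The faces of $x^k$ and $y^k$ differ for every $k$, and the face of $y^k$ changes infinitely often.*

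(ii) *If $\mathcal M$ does not halt on $n$, all $x^k$ have the same face. If it halts, the face of $x^k$ changes infinitely often.*

(iii) *If $\sum\mu_k\alpha_k<\infty$, then $x^k\to0$ if and only if $\mathcal M$ does not halt on $n$.*

*Proof.* We first construct a piecewise linear recurrence that simulates $\mathcal M$ for arbitrary time steps $h_k\in(0,1]$ with $\sum h_k=\infty$. We then embed it in (8). In Steps 1–3, $|\cdot|$ is the maximum norm, and the *duration* of a set of steps is the sum of their $h_k$.

*Step 1. The recurrence.* Encode a configuration as $(q,c)\in\mathbb R^S\times\mathbb R^2$, where $q$ is the unit vector of the state and $c$ holds the counters. Let $c_{[l]}$ be the counter tested in state $l$. The successor of a configuration in state $l$ is $(0,c)+\Delta_l^0$ if $c_{[l]}=0$, and $(0,c)+\Delta_l^1$ otherwise. Here $\Delta_l^0,\Delta_l^1$ have entries in $\{-1,0,1\}$.

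With $\chi(z)=(3z-1)_+-(3z-2)_+$, define for all $v=(q,c)$
$$\Phi(v)=(0,c)+\sum_{l=1}^S\Big[\chi(q_l)\Delta_l^1+\chi(q_l-c_{[l]})(\Delta_l^0-\Delta_l^1)\Big].$$
Let $\bar v_0,\bar v_1,\dots$ be the configurations on input $n$. Then $|\bar v_{i+1}-\bar v_i|\le1$. Since $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$, we have
$$\begin{gathered}|\Phi(v)-\bar v_{i+1}|\le|v-\bar v_i|\quad\text{if }|v-\bar v_i|\le\tfrac16,\\|\Phi(v)-(0,c)|\le3S\quad\text{for all }v.\end{gathered}\tag{25}$$

Put $M=3S+2$, $L=2M+4$, and
$$\operatorname{sat}z=(z+1)_+-(z-1)_+-1,\qquad J(z,a)=(z+a-L)_+-(a-L)_+.$$
We apply $J$ componentwise in $z$. For a scalar $z$ with $|z|\le L$, we have $J(z,a)=\vartheta z$ for some $\vartheta\in[0,1]$. We may take $\vartheta=0$ if $a\le0$ and $\vartheta=1$ if $a\ge2L$.

The variables are a clock $(a,b)$, three registers $v=(q,c)$, $v'$, $v''$, and a scalar $o$. With $h=h_k$, let
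$$\begin{aligned}a^+&=a+h(2\operatorname{sat}b+\operatorname{sat}a),& b^+&=b+h(\operatorname{sat}b-2\operatorname{sat}a),\\ (v'')^+&=v''+h(\Phi(v)-v''),& (v')^+&=v'+hJ(v''-v',a),\\ v^+&=v+hJ(v'-v,-a),& o^+&=\big(o+h(q_S-\tfrac12-o-a_+)\big)_+.\end{aligned}\tag{26}$$
Initially $(a,b)=(0,4L)$, $v=v'=v''=\bar v_0$, and $o=0$.

*Step 2. The clock slows down.* Suppose that $a\ge0$ and $b\ge R\ge3$. While $b\ge1$, the variable $a$ increases at rate at least $2$, and $b$ decreases at rate at most $1$. Moreover, $a$ increases while $b>0$, and $b$ decreases at rate at least $1$ once $a\ge1$. Hence there is a first step with $b\le0$, and at that step $a\ge2(R-1)\ge R+1$.

The clock equations are invariant under $(a,b)\mapsto(-b,a)$. The clock therefore makes infinitely many quarter turns, and the lower bound $R$ grows by at least one with each.

Call the $i$th full turn *stage $i$*, for $i\ge0$. We have $a\ge0$ in its first half and $a\le0$ in its second half. At the start of its second and fourth quarters, $|a|\ge4L+4i+1$, and $|a|$ then decreases at rate at most $1$ until it falls below $1$. Put $T_i=L+i$. Each half of stage $i$ thus contains a block of consecutive steps, of duration at least $2T_i+1$, on which $|a|\ge2L$.

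*Step 3. The errors are summable.* Let $\epsilon_0=0$ and $\epsilon_{i+1}=\epsilon_i+2Le^{-T_i}$. Since $L\ge14$, all $\epsilon_i$ are less than $1/6$. We show by induction that, at the start of stage $i$,
$$|v-\bar v_i|\le\epsilon_i,\qquad|v'-\bar v_i|\le\epsilon_i,\qquad|v''-\bar v_i|\le M.\tag{27}$$

Let $f$ be the value of $\Phi(v)$ at the start of the stage. By (25), $|f-\bar v_{i+1}|\le\epsilon_i$. Both $v'$ and $v''$ start within $L/2$ of $f$, and $|f-v|\le2$. These bounds keep the first arguments of $J$ in $[-L,L]$. Hence, in the first half of the stage, $v$ is constant and the updates of $v'$ and $v''$ are componentwise convex combinations, which preserve the bounds.

Split the block of this half into two parts, each of duration at least $T_i$. After the first part, $|v''-f|\le\frac L2e^{-T_i}$. After the second, $|v'-f|\le Le^{-T_i}$. Both estimates persist to the end of the half. At that moment $v'$ and $v''$ are within $\epsilon_i+Le^{-T_i}$ of $\bar v_{i+1}$.

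In the second half, $v'$ is constant and each coordinate of $v$ moves toward the corresponding coordinate of $v'$. Thus $|v-\bar v_{i+1}|\le7/6$. By (25), $\Phi(v)$, and hence $v''$, stays within $M$ of $\bar v_{i+1}$. These bounds again keep the first arguments of $J$ in $[-L,L]$. After the block of this half, $|v-v'|\le Le^{-T_i}$. This proves (27) for $i+1$.

If $\mathcal M$ does not halt, then $q_S\le1/6$ at every step, so $o$ is always zero. Suppose that it halts. Then $q_S\le7/6$ always, whence $o\le2/3$, and $q_S\ge5/6$ eventually. Every late step with $a\le0$ gives $o^+>0$. Every step with $a\ge2L$ gives $o^+\le(o-h)_+$, so $o$ returns to zero in each stage. Hence $o$ is positive infinitely often and zero infinitely often.

Now adjoin a constant coordinate equal to $1$, and collect all variables in a vector $u$ whose last coordinate is $o$. Since $z=z_+-(-z)_+$, the recurrence (26) takes the form
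$$u^+=P_U\big(u+hE(Bu)_+\big),\qquad U=\{u:o\ge0\},\tag{28}$$
with rational matrices $E,B$ that do not depend on $n$. One coordinate of $Bu$ is $a$. By adding a row to $B$ and a zero column to $E$, we arrange that $(Bu)_1=q_S-\frac12$.

*Step 4. The split feasibility problem.* Put $t=1-\eta/4$ and $\beta=\eta/8$. The unknown is $x=(\gamma,\zeta,u,w,\theta)$, where $\gamma,\zeta,\theta$ are scalars and $w$ has the dimension of $Bu$. Let
$$C=\{x:\zeta\ge0,\ u\in U,\ w\ge0\}.$$

Every positive rational number is a sum of four rational squares. By completing squares, every positive semidefinite rational quadratic form is therefore a sum of squares of rational linear forms. Choose a rational $\Omega>\|B^*-E\|$ and write
$$\Omega(\|u\|^2+\|w\|^2)+2\langle u,(B^*-E)w\rangle=\sum_{i=1}^N\ell_i(u,w)^2$$
with rational linear forms $\ell_i$. With $\Gamma=4\zeta/\beta-\gamma$ and a rational $\varepsilon\in(0,1)$, define
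$$\begin{aligned}\varphi(x)={}&\frac t2\big(\gamma^2+\zeta^2+\|u\|^2+\|w\|^2\big)-\beta\gamma\zeta-\varepsilon\langle w,Bu\rangle+\varepsilon\zeta\sum_lw_l\\&+\frac\varepsilon4\sum_{i=1}^N\big[(\Gamma+\ell_i)_+^2+(\Gamma-\ell_i)_+^2\big]+\frac\varepsilon2(w_1-\theta)_+^2.\end{aligned}\tag{29}$$

For small $\varepsilon$, the first line is positive definite in $(\gamma,\zeta,u,w)$. Writing it as a sum of squares, and splitting the weights in the second line into rational squares, puts (29) in the form (2). The matrix $A$ is rational, and $Q$ is a product of copies of $\{0\}$ and $\mathbb R_-$. Clearly $\Xi=\{(0,0,0,0,\theta):\theta\ge0\}$.

As $\varepsilon\to0$, we have $\|A\|^2\to t+\beta<1$. Fix $\varepsilon$ so small that $\|A\|\le1$ and
$$t':=t+\varepsilon\Omega\le1,\qquad4N\varepsilon\le\beta^2,\qquad\varepsilon^2\|E\|\|B\|\le\beta^2,\qquad\varepsilon^2\le\beta.$$
To obtain $\|A\|=1$, append one free coordinate $\xi$ and add $\frac12\xi^2$ to $\varphi$. This coordinate starts at zero and stays there, so we omit it.

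Choose a rational $c_0>0$ such that $\|E\|c_0\le\beta/2$ and such that $|\ell_i(u,w)|\le1$ whenever $\|u\|\le c_0$ and $\|w\|\le\|B\|c_0$. We will show that the conditions
$$\gamma>0,\qquad\zeta=0,\qquad w=0,\qquad\|u\|\le c_0\gamma,\qquad\theta\ge0\tag{30}$$
are preserved by (8). Let $x^0(n)$ have the initial vector $u$ of (28), $\zeta=\theta=0$, $w=0$, and a rational $\gamma$ large enough for (30).

*Step 5. One extragradient step.* Omit the index $k$, and put
$$s=1-\alpha-\delta t,\qquad\rho=1-\mu-(\lambda t'-\mu)s.$$
From (24) and $\delta,\lambda\le1$ we obtain
$$\delta>\tfrac12,\quad1-\mu\ge\eta,\quad\beta\le s<1,\quad2\delta\lambda t\ge\lambda+\mu\delta+\tfrac\eta2,\quad\lambda t-\mu\ge\tfrac\eta2.\tag{31}$$
In particular, $1\ge\rho\ge(1-\mu)(1-s)\ge\eta\delta t\ge\beta$.

Let $x\in C$ satisfy (30). Then $\Gamma(x)=-\gamma\le-|\ell_i(u,0)|$, so the second line of (29) contributes nothing to $g(x)$. Hence
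$$y_\gamma=s\gamma,\quad y_\zeta=\delta\beta\gamma,\quad y_u=su,\quad y_w=\delta\varepsilon(Bu)_+,\quad y_\theta=(1-\alpha)\theta.\tag{32}$$
Now $\Gamma(y)=(4\delta-s)\gamma\ge\gamma\ge|\ell_i(y_u,y_w)|$. At $y$, the term of (29) containing the sum over $i$ therefore has the same gradient as $\frac\varepsilon2(N\Gamma^2+\sum_i\ell_i^2)$. With $\mathbf 1$ denoting the vector of ones, it follows that
$$\begin{aligned}g_\gamma(y)&=ty_\gamma-\beta y_\zeta-\varepsilon N\Gamma(y),& g_\zeta(y)&\ge ty_\zeta-\beta y_\gamma,\\ g_u(y)&=t'y_u-\varepsilon Ey_w,& g_w(y)&\ge t'y_w+\varepsilon(y_\zeta\mathbf 1-E^*y_u)\ge t'y_w.\end{aligned}$$
By (31),
$$\mu y_\zeta-\lambda g_\zeta(y)\le\beta\gamma(\lambda+\mu\delta-2\delta\lambda t)<0,\qquad\mu y_w-\lambda g_w(y)\le0.$$
Thus the corrector erases these coordinates: $\zeta^+=0$ and $w^+=0$. The remaining coordinates are
$$\begin{aligned}\gamma^+&=\rho'\gamma,\qquad\rho'=1-\mu-(\lambda t-\mu)s+\lambda\delta\beta^2+\lambda\varepsilon N(4\delta-s),\\ u^+&=P_U\big(\rho u+\lambda\delta\varepsilon^2E(Bu)_+\big),\\ \theta^+&=(1-\mu\alpha)\theta+\lambda\varepsilon(y_{w_1}-y_\theta)_+.\end{aligned}\tag{33}$$
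Since $(\lambda t-\mu)s\ge4\beta^2$, our choices give
$$\rho+\lambda\delta\beta^2\le\rho'\le1-2\beta^2,\qquad\|u^+\|\le(\rho+\lambda\delta\beta^2)\|u\|.$$
So (30) is preserved, and $\gamma^k$ and $u^k$ tend to zero linearly.

*Step 6. Conclusion.* By (33) and homogeneity, the vectors $u^k/(\rho_0\cdots\rho_{k-1})$ satisfy (28) with
$$h_k=\lambda_k\delta_k\varepsilon^2/\rho_k\in[\eta\varepsilon^2/2,\,1].$$
Steps 1–3 therefore apply. The face of $x^k$ is determined by whether $o^k=0$, which proves (ii).

We have $y^k_\zeta>0=\zeta^k$ for all $k$. Also, one coordinate of $y_w^k$ is a positive multiple of $(a^k)_+$, which is positive infinitely often and zero infinitely often. Finally, $0\le\theta^{k+1}\le\theta^k+y^k_{w_1}$ and $\sum_ky^k_{w_1}<\infty$, so $\theta^k$ converges. This proves (i).

If $\mathcal M$ does not halt, then $y^k_{w_1}=0$ and $\theta^k=0$ for all $k$. If it halts, some $y^k_{w_1}$ is positive, and (33) makes $\theta^{k+1}$ positive. Since $\theta^{l+1}\ge(1-\mu_l\alpha_l)\theta^l$ for all $l$, the limit of $\theta^l$ is positive when $\sum\mu_l\alpha_l<\infty$. This proves (iii). $\square$

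**Corollary 8.** *Let $\alpha_k=0$, and let the parameters $\delta,\lambda\in(0,1]$ and $\mu\in[0,1]$ be constant. Assume one of the following:*

(a) $\delta\le3/4$;

(b) $\mu\le3\lambda/4$;

(c) $\delta=\lambda$ *and* $\mu\le3/5$.

*Then every run on every consistent polyhedral problem with $\|A\|\le1$ identifies its faces if and only if $2\delta\lambda\le\lambda+\mu\delta$. In case (c) this reads $\delta\le(1+\mu)/2$. In particular, the exact threshold for (4) is $\omega=1/2$.*

*Proof.* Necessity follows from Theorem 7. For sufficiency, we check that the first condition in (10) implies the second. This is immediate in case (a). In case (b), $3/\delta-3\ge3(1-m)\ge m$. In case (c), $\delta\le4/5$, so $3(1-\delta)\ge\mu$. Now apply Theorem 6. $\square$

**Corollary 9.** *Let $\alpha_k=0$, and let $\delta,\lambda\in(0,1]$ and $\mu\in[0,1]$ be constant and rational.*

(i) *If (10) holds, then the limit of a run with rational data and starting point is rational, and an algorithm computes it exactly.*

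(ii) *If $2\delta\lambda>\lambda+\mu\delta$, there is a fixed rational problem on which it is undecidable, given a rational starting point, whether the limit is zero. It is also undecidable whether the face of $x^k$ is eventually constant.*

*Proof.* Part (ii) follows from Theorem 7 and Lemma 4.

For (i), fix $k$, a face $G$ of $C$ containing $x^k$, and a face $G'$ of $Q$. Run (8) from $x^k$ with $C,Q$ replaced by $\operatorname{aff}G,\operatorname{aff}G'$. Let $H$ be the Hessian on $\operatorname{aff}G$ of the convex quadratic $\frac12\operatorname{dist}(Ax,\operatorname{aff}G')^2$. Let $\hat x$ be its minimizer on $\operatorname{aff}G$ nearest to $x^k$. This point is rational and computable. The modified iterates are $\hat x+p(H)^l(x^k-\hat x)$, and they converge to $\hat x$.

The modified run agrees with the true run if all arguments of its projections stay in the rational polyhedra $G+N_G$ and $G'+N_{G'}$. This amounts to finitely many conditions of the form
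$$\sum_ib_i\rho_i^{\,l}\ge0\qquad\text{for all }l\ge0,$$
with real algebraic $b_i$ and $\rho_i\in[0,1]$. Each condition is decidable, because the dominant term fixes the sign beyond a computable index.

Perform this test for $k=0,1,\dots$ and all pairs of faces. By Theorem 6 it eventually succeeds, and the corresponding $\hat x$ is the limit. $\square$

We close with the planar example on which the construction in Theorem 7 rests.

**Example 10.** Let $\alpha_k=0$, and let the other parameters be constant with $2\delta\lambda>\lambda+\mu\delta$. Choose $t<1$ with $2\delta\lambda t>\lambda+\mu\delta$, and let $0<\beta\le1-t$. Take
$$C=\mathbb R\times\mathbb R_+,\qquad Q=\{0\},\qquad A^*A=\begin{pmatrix}t&-\beta\\-\beta&t\end{pmatrix}.$$
If $x^k=(\gamma,0)$ with $\gamma>0$, then
$$y^k=\big((1-\delta t)\gamma,\ \delta\beta\gamma\big),\qquad x^{k+1}=\big((p(t)+\lambda\delta\beta^2)\gamma,\ 0\big).$$
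Every predictor lies in the interior of $C$, and every corrector lies on its boundary.

**Remark 11.** The parameters $\delta_k=\lambda_k=9/10$, $\mu_k=1/2$, and $\alpha_k=1/(k+32)$ satisfy (24) with $\eta=1/4$. With $F=0$, they also satisfy all hypotheses of [7, Theorem 6]. Thus the viscosity term determines the limit, but the settling of the faces remains undecidable.

Our results leave open the parameters that satisfy the first condition in (10) but not the second. All of these have $\delta>3/4$ and $\mu>3\lambda/4$. We have not treated steps longer than $1/\|A\|^2$. Theorem 6 does not cover positive viscosity and gives no bound on the identification time.

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] Y. Censor, T. Bortfeld, B. Martin, and A. Trofimov, "A unified approach for inversion problems in intensity-modulated radiation therapy," *Physics in Medicine and Biology*, vol. 51, pp. 2353–2365, 2006.

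[3] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[4] H.-K. Xu, "Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces," *Inverse Problems*, vol. 26, Article ID 105018, 2010.

[5] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[6] L.-C. Ceng, Q. H. Ansari, and J.-C. Yao, "An extragradient method for solving split feasibility and fixed point problems," *Computers & Mathematics with Applications*, vol. 64, pp. 633–642, 2012.

[7] Y. Yu, S. M. Kang, and Y. C. Kwun, "Relaxed extragradient algorithms for the split feasibility problem," research article, published 27 March 2014.

[8] P. Tseng, "On linear convergence of iterative methods for the variational inequality problem," *Journal of Computational and Applied Mathematics*, vol. 60, pp. 237–252, 1995.

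[9] J. V. Burke and J. J. Moré, "On the identification of active constraints," *SIAM Journal on Numerical Analysis*, vol. 25, pp. 1197–1211, 1988.

[10] J. Liang, J. Fadili, and G. Peyré, "Activity identification and local linear convergence of forward–backward-type methods," *SIAM Journal on Optimization*, vol. 27, pp. 408–437, 2017.

[11] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, "Active set identification and rapid convergence for degenerate primal-dual problems," arXiv:2602.10436.

[12] "On finite identification in PDHG for linear programming," arXiv:2612.41255.

[13] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach," *Annals of Operations Research*, vol. 46, pp. 157–178, 1993.

[14] L. Bungert and M. Burger, "Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type," *Journal of Evolution Equations*, vol. 20, pp. 1061–1092, 2020.

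[15] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *Journal of Computer and System Sciences*, vol. 50, pp. 132–150, 1995.

[16] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoretical Computer Science*, vol. 138, pp. 67–100, 1995.

[17] D. S. Graça, M. L. Campagnolo, and J. Buescu, "Computability with polynomial differential equations," *Advances in Applied Mathematics*, vol. 40, pp. 330–349, 2008.

[18] V. Chatziafratis, T. Roughgarden, and J. R. Wang, "On the computational power of online gradient descent," in *Proceedings of the 32nd Conference on Learning Theory*, 2019.

[19] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[20] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, 2nd edition, 2014.

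[21] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
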